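# The Transformer Approximation Rate of Jiang and Li: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson-type estimates describe which targets an architecture approximates efficiently. For the one-layer, one-head Transformer, Jiang and Li state such an estimate: if the singular values of the target's temporal coupling decay like $k^{-\alpha}$, then attention of dimension $m_h$ contributes an $L^1$ error of order $m_h^{-(2\alpha-1)}$. We show that this statement is false for every $\alpha>1/2$, so it cannot be proved as printed. The same rate, in the same norm and for the same range of $\alpha$, does hold under the decay $k^{-2\alpha}$, and no smaller decay exponent suffices. Its proof needs one rescaling, one derivative and the Cauchy–Schwarz inequality. Under the original decay, the exponent $2\alpha-1$ holds for the mean squared error, once the score that a token assigns to itself is accounted for. This exponent is also optimal.

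## 1 Introduction

The Transformer [15] combines token-wise feed-forward networks with attention, which couples pairs of tokens through a kernel of limited rank. Jiang and Li [6] turned this description into an approximation theory. They write a target in terms of two element-wise maps and a coupling kernel. Their main result [6, Theorem 4.2] bounds the error by a term measuring the spectral decay of the kernel, plus a term measuring the cost of the feed-forward networks.

We consider two questions: how simply can this rate be proved, and under which hypotheses is it valid? The second question cannot be avoided, because the printed inequality fails, even for smooth targets and shallow ReLU networks. **We therefore do not prove the theorem as printed.** We refute it and prove corrected forms with the best possible exponents. Our contributions are the following.

1. We give a short proof of the printed $L^1$ rate $m_h^{-(2\alpha-1)}$, with decay exponent $2\alpha$ in place of $\alpha$ and with corrected constants, all taken from one representation of the target (Theorem 4.2). The same lemma gives a mean squared rate under the original decay (Theorem 4.3).
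2. We construct targets that refute the printed inequality and show that both corrected rates are sharp (Theorem 5.1 and Corollary 5.2).
3. We prove a stronger form of the representation theorem of [6] without Kolmogorov superposition (Theorem 4.1).

## 2 Related work

Universal approximation was proved for deep Transformers by Yun et al. [18] and for one attention layer by Kajitsuka and Sato [7]. The work closest to ours is [6], from which we take the setting and the plan of truncating the kernel and approximating its factors. That rate is cited in later approximation theory [4, 17] and motivates a hypothesis in [8]. We know of no other proof of it and no earlier correction. Amsel et al. [1] and Conangla Planes [3] study the effect of attention rank in other settings.

Several of our tools are known. Differentiating softmax along a segment is a standard way to prove its stability; see Lee [12, Theorem A.1], and Edelman et al. [5] for an earlier $\ell^\infty$-to-$\ell^1$ bound. Storing tokens in separate coordinate blocks, as in Theorem 4.1, appears in Yu et al. [17, Theorem 2(3)], and de Feo [4] proves a related exact realization theorem. Our lower bounds count crossings, as Telgarsky [14] does. They use o-minimality, which was applied to neural networks by Macintyre and Sontag [13] and to Transformers by Kratsios et al. [11]. They also use the classical fourth-moment argument for lacunary sums [19].

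## 3 The approximation problem

**Inputs and Targets.** After position encoding, inputs $x=(x_1,\dots,x_\tau)$ range over $\mathcal X=I_1\times\dots\times I_\tau$. The sets $I_s\subset\mathbb R^d$ are disjoint, compact and of positive volume. Let $I=\bigcup_s I_s$, and let $\chi_s$ be the indicator of $I_s$, which is continuous on $I$. A target is a family $H=(H_1,\dots,H_\tau)$ of continuous real functions on $\mathcal X$.

We normalize Lebesgue measure $dx$ on $\mathcal X$ to have mass one, and put $\gamma=1/\min_s|I_s|$. For translates of the unit cube, $dx$ is Lebesgue measure and $\gamma=1$. The space $L^2(I)$ uses ordinary Lebesgue measure. Vectors carry the maximum norm.

**The Hypothesis Space.** For a kernel $\rho$ and a vector-valued map $f$, write

$$
\operatorname{Att}_t[\rho,f](x)=\frac{\sum_{s=1}^\tau e^{\rho(x_t,x_s)}f(x_s)}{\sum_{s=1}^\tau e^{\rho(x_t,x_s)}}.
$$

For a budget $m=(n,m_h,m_v,m_{\rm FF})$, the space $\mathcal H^{(m)}$ consists of the maps

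$$
\hat H_t=\hat F\circ\operatorname{Att}_t[\hat\rho,W_V\hat f],\qquad
\hat\rho(u,v)=(W_Q\hat f(u))^\top W_K\hat f(v).
$$

Here $W_Q,W_K\in\mathbb R^{m_h\times n}$ and $W_V\in\mathbb R^{m_v\times n}$. The maps $\hat f:\mathbb R^d\to\mathbb R^n$ and $\hat F:\mathbb R^{m_v}\to\mathbb R$ are feed-forward networks of budget $m_{\rm FF}$. The error is

$$
E_p(H,m)=\inf_{\hat H\in\mathcal H^{(m)}}\Big(\int_{\mathcal X}\sum_{t=1}^\tau|H_t-\hat H_t|^p\,dx\Big)^{1/p}.
$$

**Feed-forward Networks.** As in [6], a rate for the networks $\mathcal F^{(N)}$ of budget $N$ is taken as given. That is, for some $\beta>0$ and some complexity measure $C$,

$$
\inf_{\hat g\in\mathcal F^{(N)}}\|g-\hat g\|_\infty\le C(g)N^{-\beta}.\tag{1}
$$

The norm is not named in [6], but the proof there uses it to bound a uniform error. As usual, the classes increase with $N$ and are closed under affine maps of the input and output.

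Throughout, $N\le m_{\rm FF}$ is a positive integer such that $2m_h+1$ networks of budget $N$, run in parallel, form a network of budget $m_{\rm FF}$. If the budget is width and $m_{\rm FF}\ge2m_h+1$, we can take

$$
N=\Big\lfloor\frac{m_{\rm FF}}{2m_h+1}\Big\rfloor,\qquad\text{so that}\qquad N^{-\beta}\le\Big(\frac{6m_h}{m_{\rm FF}}\Big)^\beta.\tag{2}
$$

## 4 Approximation results

We describe the targets and their complexity measures, recall the published claim, and then state the corrected rates.

**Representation of Targets.** A *representation* of $H$ consists of continuous maps $F:[0,1]^{n'}\to\mathbb R$, $f:I\to[0,1]^{n'}$ and $\rho:I\times I\to\mathbb R$ such that

$$
H_t=F\circ\operatorname{Att}_t[\rho,f]\qquad(1\le t\le\tau).
$$

Jiang and Li obtain one with $n'=2\tau d+1$ from Kolmogorov superposition. An elementary argument gives more.

**Theorem 4.1 (Representation).** *Every target has a representation with $n'=\tau d+1$ in which $\rho$ has rank one and arbitrarily small $L^2$ norm.*

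The proof is in Appendix A.1.

**Complexity Measures.** We regard a singular value expansion of $\rho$ as part of the representation:

$$
\rho(u,v)=\sum_{k\ge1}\sigma_k\phi_k(u)\psi_k(v)\quad\text{in }L^2(I\times I),\qquad\sigma_1\ge\sigma_2\ge\dots\ge0.
$$

The families $(\phi_k)$ and $(\psi_k)$ are orthonormal in $L^2(I)$. If $\sigma_k>0$, then $\phi_k=\sigma_k^{-1}\int\rho(\cdot,v)\psi_k(v)\,dv$ is continuous, and likewise $\psi_k$. Let $\rho_r$ be the sum of the first $r$ terms, omitting zero terms.

Put $K=\operatorname{Lip}(F)$, $b=\|f\|_\infty$ and $B=\sup_k(\|\phi_k\|_\infty+\|\psi_k\|_\infty)$, and define

$$
c_0=\max\{1,KbB\},\qquad c_1^{(\alpha)}=\sup_k k^\alpha\sigma_k,
$$

$$
c_2(r)=C(F)+C(f)+\sum_{k\le r}\big(C(\phi_k)+C(\psi_k)\big).
$$

Call the representation *admissible* if $K$, $B$ and all $c_2(r)$ are finite.

The measures $C_0(H)$, $C_1^{(\alpha)}(H)$ and $C_2^{(\beta)}(H,r)$ of [6] are the infima of these three quantities, taken separately over representations. (The printed formula for $C_0$ can also be read with a minimum in place of the maximum. We use only $C_0\le c_0$, which holds either way.) The space $\mathcal C^{(\alpha,\beta)}$ consists of the targets for which these measures are finite.

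**The Published Claim.** Let $\alpha>1/2$, let $H\in\mathcal C^{(\alpha,\beta)}$ have a representation with $n'\le m_v$, and let $n=2m_h+m_v$. Theorem 4.2 of [6] asserts that

$$
E_1(H,m)\le\tau^2C_0(H)\left(\frac{C_1^{(\alpha)}(H)}{m_h^{2\alpha-1}}+\frac{C_2^{(\beta)}(H,m_h)}{m_{\rm FF}^\beta}\,m_h^{\beta+1}\right).\tag{3}
$$

By our Theorem 4.1, $C_1^{(\alpha)}(H)=0$ for every target. We therefore evaluate all measures on the same representation. One may afterwards minimize the whole bound over representations.

**Approximation Rates.** In the next two theorems, $\alpha>1/2$, the target $H$ has an admissible representation with $n'\le m_v$, and $n=2m_h+m_v$. Put

$$
G=\max\{1,\ 2K,\ 2KbB\sigma_1\}.
$$

**Theorem 4.2 (Jackson-type rate).** *If $c_1^{(2\alpha)}<\infty$, then*

$$
E_1(H,m)\le\tau\left(\gamma Kb\sum_{k>m_h}\sigma_k+\frac{G\,c_2(m_h)}{N^\beta}\right)
\le\tau\left(\frac{\gamma Kb}{2\alpha-1}\cdot\frac{c_1^{(2\alpha)}}{m_h^{2\alpha-1}}+\frac{G\,c_2(m_h)}{N^\beta}\right).
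$$

The proof is in Appendix A.2. The prefactor is $\tau$ instead of $\tau^2$. For width budgets, (2) shows that the second term carries $m_h^\beta$ instead of $m_h^{\beta+1}$.

To retain the original decay hypothesis, we must measure the diagonal of the kernel separately. Define

$$
\delta_r(u)=(\rho-\rho_r)(u,u),\qquad
c_3(r)=2Kb\sum_{t=1}^\tau\big(C(\delta_r\chi_t)+\|\delta_r\|_\infty C(\chi_t)\big).
$$

**Theorem 4.3 (Mean squared rate).** *Let $m_h=r+\tau$ with $r\ge1$. If $c_1^{(\alpha)}$ and all $C(\delta_r\chi_t)$ and $C(\chi_t)$ are finite, then*

$$
E_2(H,m)^2\le\frac{2\big(\gamma Kb\,c_1^{(\alpha)}\big)^2}{(2\alpha-1)\,r^{2\alpha-1}}+\frac{2\tau\big(G\,c_2(r)+c_3(r)\big)^2}{N^{2\beta}}.
$$

The proof is in Appendix A.3. Since $E_1\le\sqrt\tau\,E_2$, the corresponding $L^1$ exponent is $\alpha-1/2$.

## 5 Counterexamples

In this section $\tau\ge2$, $d=1$ and $I_s=[2s-2,2s-1]$. We assume that each budget permits finitely many finite architectures, with ReLU or logistic activations and arbitrary real weights. We also assume that $C(g)<\infty$ whenever $g$ is the restriction of a smooth compactly supported function. Both examples offered in [6], the shallow networks of [2] and [9] with their Fourier-moment measures, have these properties. Inequality (1) is not used, so the choice of norm there is irrelevant.

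**Theorem 5.1 (Lower bounds).** *There is $c_\tau>0$, depending only on $\tau$, with the following property. Let $1\le r<M$ and $\lambda_1>\dots>\lambda_M>0$. There are two sequences of smooth targets $H^{{\rm diag},L}$ and $H^{{\rm off},L}$, $L\in\mathbb N$, with admissible representations such that:*

- *$n'=K=b=1$ and $B\le2\sqrt2$;*
- *the nonzero singular values are $\lambda_1,\lambda_1,\dots,\lambda_M,\lambda_M$;*
- *$c_2(2r)$ does not depend on $L$;*
- *$\delta_{2r}=0$ for the second sequence.*

*For every fixed budget $m$ and all sufficiently large $L$,*

$$
E_1(H^{{\rm diag},L},m)\ge c_\tau\min\Big\{1,\sum_{k>2r}\sigma_k\Big\},\tag{4}
$$

$$
E_1(H^{{\rm off},L},m)\ge c_\tau\min\Big\{1,\Big(\sum_{k>2r}\sigma_k^2\Big)^{1/2}\Big\}.\tag{5}
$$

The construction uses the fact that $c_2(2r)$ ignores the later singular functions. They can oscillate faster than any Transformer of the given budget.

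**Corollary 5.2.** *For every $\alpha>1/2$ and $\beta>0$, inequality (3) fails for some $H\in\mathcal C^{(\alpha,\beta)}$ and some permitted budget. It still fails if its three measures are evaluated on one representation, and if its right side is multiplied by any constant depending only on $\alpha,\beta,\tau$.*

Both results are proved in Appendix B.

## 6 Comparison with the published result

### 6.1 The argument

The proof in [6, Appendix A.3] has two gaps in its treatment of the truncation error. First, it needs a bound on the integral of $|\rho-\rho_{m_h}|$, but inserts a bound on the integral of its square. Second, it applies an $L^2(I\times I)$ estimate to the terms with $s=t$. These terms evaluate the kernel on the diagonal, which is a null set. Bounds (5) and (4), respectively, show that each gap affects the conclusion. That proof also omits the factors $\sigma_k$ and one factor $K$ from the feed-forward error, which is why $G$ appears in our bounds.

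Our proof removes several steps. A rescaling keeps each network within the range bounds of the function it approximates. This eliminates the quadratic cross terms and the assumption in [6] that the value network maps into the unit cube. One derivative then treats scores and values together. Finally, Cauchy–Schwarz treats $s=t$ and $s\ne t$ alike. Theorem 4.2 uses neither orthogonality nor the optimality of the truncated expansion.

### 6.2 The exponents

Here optimality refers to bounds that, like (3), are uniform over targets with the given complexity measures. In Theorem 5.1 take $\lambda_k=(2k)^{-a}$ with $a>0$, take $M=2r$, and write $h=2r$. Then $c_1^{(a)}=1$, and $h$ singular values beyond the first $h$ are at least $(2h)^{-a}$. Hence

$$
\sum_{k>h}\sigma_k\ge2^{-a}h^{1-a},\qquad
\Big(\sum_{k>h}\sigma_k^2\Big)^{1/2}\ge2^{-a}h^{1/2-a}.\tag{6}
$$

The feed-forward term can be made arbitrarily small before $L$ is chosen. This has three consequences.

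- By (4), a first term of order $m_h^{-(2\alpha-1)}$ in $L^1$ requires $a\ge2\alpha$. The decay exponent in Theorem 4.2 is therefore the smallest possible.
- If $a\le1$, we can instead choose $M$ so large that $\sum_{k>h}\sigma_k\ge1$. Thus for $\alpha\le1$, no first term tending to zero makes (3) true.
- With $a=\alpha$, bound (5) and $E_1\le\sqrt\tau\,E_2$ show that the exponent in Theorem 4.3 is optimal. Bound (4) shows that $c_3$ cannot be omitted there.

## 7 Conclusion

The rate of Jiang and Li needs either a stronger decay hypothesis, or a squared loss together with control of the diagonal. In the first case the error is governed by the tail sum of the singular values, and in the second by the tail sum of their squares. Both rates follow from one pointwise estimate, and both are optimal in the attention dimension. We make no claim that the feed-forward term is optimal.

## References

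[1] N. Amsel, G. Yehudai and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153.

[2] A. R. Barron. Approximation and estimation bounds for artificial neural networks. *Machine Learning* 14, 1994.

[3] G. Conangla Planes. How much rank does LoRA need? Rank-error bounds for Transformer attention. arXiv:2608.26052.

[4] F. de Feo. Approximation theory for Transformers. arXiv:2612.28866.

[5] B. L. Edelman, S. Goel, S. Kakade and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.

[6] H. Jiang and Q. Li. Approximation rate of the Transformer architecture for sequence modeling. *NeurIPS*, 2024. arXiv:2305.18475.

[7] T. Kajitsuka and I. Sato. Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? arXiv:2307.14023.

[8] D. Kim, A. de Wynter, H. Chen, H. Kim and H. Vikalo. Foundation-preserving optimization in generalized eigenspace. arXiv:2606.00132.

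[9] J. M. Klusowski and A. R. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inform. Theory* 64, 2018.

[10] J. F. Knight, A. Pillay and C. Steinhorn. Definable sets in ordered structures II. *Trans. Amer. Math. Soc.* 295, 1986.

[11] A. Kratsios, G. Cousins, H. Sáez de Ocáriz Borde, B. J. Kim and S. Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097.

[12] W. Lee. Compressible softmax-attended language under incompressible attention. arXiv:2604.04384.

[13] A. Macintyre and E. D. Sontag. Finiteness results for sigmoidal "neural" networks. *STOC*, 1993.

[14] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[15] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[16] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

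[17] P. Yu, H. Jiang, Z. Bao, R. Yu and Q. Li. The effect of attention head count on Transformer approximation. arXiv:2510.06662.

[18] C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

[19] A. Zygmund. *Trigonometric Series*, Vol. I, Chapter V. Cambridge University Press, 1959.

## A Proofs of the approximation results

### A.1 Representation: Theorem 4.1

Fix an affine injection $\iota:I\to[0,1]^d$ and $\varepsilon>0$. Set

$$
f=(\chi_1\iota,\dots,\chi_\tau\iota,\chi_1),\qquad
\rho(u,v)=\varepsilon\Big(\sum_t t\,\chi_t(u)\Big)\chi_1(v).
$$

The kernel has rank one and norm proportional to $\varepsilon$. Its attention weights $a_{t,s}$ are positive and independent of $x$, and

$$
\operatorname{Att}_t[\rho,f](x)=\big(a_{t,1}\iota(x_1),\dots,a_{t,\tau}\iota(x_\tau),\,a_{t,1}\big),\qquad
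a_{t,1}=\frac{e^{\varepsilon t}}{e^{\varepsilon t}+\tau-1}.
$$

The last coordinate determines $t$, and the others then determine $x$. So this is a continuous injection of the compact set $\{1,\dots,\tau\}\times\mathcal X$ into $[0,1]^{\tau d+1}$, and hence a homeomorphism onto a closed subset. Define $F$ on that subset to equal $H_t(x)$, and extend it continuously to the cube by Tietze's theorem. ∎

### A.2 Jackson-type rate: Theorem 4.2

**Lemma A.1.** *Let $\kappa(u,v)=\sum_k w_kp_k(u)q_k(v)$ have at most $m_h$ terms, with $w_k\ge0$ and with $p_k,q_k$ continuous and of finite complexity. For each $\eta>0$, some $\hat H\in\mathcal H^{(m)}$ satisfies, for all $t$ and $x$,*

$$
|H_t(x)-\hat H_t(x)|\le Kb\max_s|(\rho-\kappa)(x_t,x_s)|+\Gamma N^{-\beta}+\eta,\tag{7}
$$

*where*

$$
\Gamma=C(F)+2KC(f)+2Kb\sum_kw_k\big(\|q_k\|_\infty C(p_k)+\|p_k\|_\infty C(q_k)\big).
$$

*Proof.* Fix $\eta'>0$ and put $\varepsilon(g)=C(g)N^{-\beta}+\eta'$. Suppose $g$ takes values in a ball of radius $R$. By (1), some network is within $\varepsilon(g)$ of $g$. Contract its output towards the centre of the ball by the factor $R/(R+\varepsilon(g))$. The resulting network $\tilde g$ takes values in the ball and is within $2\varepsilon(g)$ of $g$.

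Apply this to $f$ with the ball $[0,b]^{n'}$, and to each $g\in\{p_k,q_k\}$ with the ball $[-\|g\|_\infty,\|g\|_\infty]$. Choose a network $\tilde F$ within $\varepsilon(F)$ of $F$.

Stack the $\tilde p_k$, the $\tilde q_k$ and $\tilde f$ into $\hat f$. Let $W_Q,W_K,W_V$ read off $(w_k\tilde p_k)_k$, $(\tilde q_k)_k$ and $\tilde f$, padding with zeros as needed. This realizes

$$
\hat H_t=\tilde F\circ\operatorname{Att}_t[\tilde\kappa,\tilde f],\qquad
\tilde\kappa(u,v)=\sum_kw_k\tilde p_k(u)\tilde q_k(v).
$$

Since $pq-\tilde p\tilde q=(p-\tilde p)q+\tilde p(q-\tilde q)$,

$$
\|\kappa-\tilde\kappa\|_\infty\le2\sum_kw_k\big(\|q_k\|_\infty\varepsilon(p_k)+\|p_k\|_\infty\varepsilon(q_k)\big).\tag{8}
$$

Fix $t$ and $x$. As $\theta$ runs from $0$ to $1$, move the score $z_s$ linearly from $\rho(x_t,x_s)$ to $\tilde\kappa(x_t,x_s)$, and the value $y_s$ linearly from $f(x_s)$ to $\tilde f(x_s)$. Put $a_s=e^{z_s}/\sum_je^{z_j}$ and $A=\sum_sa_sy_s$. From $a_s'=a_s(z_s'-\sum_ja_jz_j')$ we get

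$$
A'=\sum_sa_s\big(y_s'+z_s'(y_s-A)\big).
$$

Both $y_s$ and $A$ lie in $[0,b]^{n'}$, so $|A'|\le\max_s|y_s'|+b\max_s|z_s'|$. Therefore

$$
|H_t(x)-\hat H_t(x)|=|F(A(0))-\tilde F(A(1))|
\le\varepsilon(F)+2K\varepsilon(f)+Kb\max_s|(\rho-\tilde\kappa)(x_t,x_s)|.
$$

Insert (8) and take $\eta'$ small enough. ∎

*Proof of Theorem 4.2.* Apply the lemma to $\kappa=\rho_{m_h}$, for which $\Gamma\le G\,c_2(m_h)$.

As $B$ and $\sum_k\sigma_k$ are finite, the singular value series converges uniformly. Its sum is continuous and equals $\rho$ almost everywhere. The two therefore agree whenever both arguments lie in the support of Lebesgue measure on $I$, including on the diagonal. So for almost every $x$,

$$
\sum_t\max_s|(\rho-\rho_{m_h})(x_t,x_s)|\le\sum_{k>m_h}\sigma_k\sum_{t,s}|\phi_k(x_t)\psi_k(x_s)|.
$$

Cauchy–Schwarz, applied first to each integral and then to each sum, gives

$$
\sum_{t,s}\int_{\mathcal X}|\phi_k(x_t)\psi_k(x_s)|\,dx
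\le\gamma\sum_t\|\phi_k\|_{L^2(I_t)}\sum_s\|\psi_k\|_{L^2(I_s)}\le\gamma\tau.
$$

Sum (7) over $t$, integrate, and let $\eta\to0$. This proves the first inequality. The second follows from $\sum_{k>m_h}k^{-2\alpha}\le m_h^{1-2\alpha}/(2\alpha-1)$. ∎

### A.3 Mean squared rate: Theorem 4.3

Apply Lemma A.1 to

$$
\kappa(u,v)=\rho_r(u,v)+\sum_{t=1}^\tau(\delta_r\chi_t)(u)\,\chi_t(v).
$$

This kernel has at most $r+\tau$ terms, and $\Gamma\le G\,c_2(r)+c_3(r)$. The difference $\rho-\kappa$ vanishes on the diagonal and equals $\rho-\rho_r$ on $I_t\times I_s$ for $t\ne s$. These blocks are disjoint, so

$$
\int_{\mathcal X}\sum_t\max_s|(\rho-\kappa)(x_t,x_s)|^2\,dx
\le\gamma^2\|\rho-\rho_r\|_{L^2(I\times I)}^2
=\gamma^2\sum_{k>r}\sigma_k^2
\le\frac{\big(\gamma\,c_1^{(\alpha)}\big)^2}{(2\alpha-1)\,r^{2\alpha-1}}.
$$

Square (7) using $(y+z)^2\le2y^2+2z^2$, sum over $t$, integrate, and let $\eta\to0$. ∎

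## B Proofs for Section 5

### B.1 Oscillation at a fixed budget

We use one external result, which combines the o-minimality of the real exponential field [16] with uniform finiteness [10].

> If $D\subset\mathbb R^p\times\mathbb R$ is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$, then there is an integer $Q$ such that every fibre $\{v:(\omega,v)\in D\}$ is a union of at most $Q$ points and intervals.

Put $S(z)=e^z/(e^z+\tau-1)$ and $s_\tau=\min_{|z|\le1}S'(z)>0$. The function $S$ is increasing, and $|S(z)-S(0)|\ge s_\tau\min\{1,|z|\}$.

**Lemma B.1.** *Fix a budget $m$ and a position $j$. There is $L_0$ such that, for every integer $L\ge L_0$, every $\hat H\in\mathcal H^{(m)}$, every choice of the tokens $x_s$ with $s\ne j$, and every continuous $g:\mathbb R\to\mathbb R$ with $g(w+\frac12)=-g(w)$,*

$$
\int_{I_j}\big|S(g(Lx_j))-\hat H_1(x)\big|\,dx_j\ge\frac{s_\tau}4\int_0^1\min\{1,|g(w)|\}\,dw.
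$$

*Proof.* For each of the finitely many architectures, $\hat H_1$ is built from the weights and tokens by arithmetic operations, maxima and exponentials. It is therefore definable jointly in all of them. Hence $\{x_j\in I_j:\hat H_1(x)>S(0)\}$ has at most $2Q$ boundary points, with $Q$ independent of the weights and the other tokens.

Let $L\ge4Q$, and cut $I_j$ into $L$ open intervals of length $1/L$. At least $L/2$ of them contain no boundary point. On each such interval, either $\hat H_1>S(0)$ throughout or $\hat H_1\le S(0)$ throughout.

In the first case, the integrand is at least $s_\tau\min\{1,|g(Lx_j)|\}$ wherever $g(Lx_j)<0$. In the second case, the same holds wherever $g(Lx_j)>0$. The interval is a full period of $g(L\,\cdot)$, so by the symmetry of $g$ it contributes at least $\frac{s_\tau}{2L}\int_0^1\min\{1,|g|\}$. Summing proves the claim. ∎

### B.2 Lower bounds: Theorem 5.1

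For positive integers $k,\ell$, let

$$
T^j_{k,\ell}(u,v)=2\chi_1(u)\chi_j(v)\sin2\pi(\ell v-ku).
$$

On $I_1\times I_j$ this kernel equals

$$
(\sqrt2\cos2\pi ku)(\sqrt2\sin2\pi\ell v)+(\sqrt2\sin2\pi ku)(-\sqrt2\cos2\pi\ell v).\tag{9}
$$

Define the targets by $F(y)=y$, $f=\chi_j$ and

$$
\rho=\sum_{k\le r}\lambda_kT^1_{k,k}+\sum_{r<k\le M}\lambda_kT^j_{k,\ell_k},\qquad
(j,\ell_k)=\begin{cases}(1,\ k+L)&\text{for }H^{{\rm diag},L},\\(2,\ 3^kL)&\text{for }H^{{\rm off},L}.\end{cases}
$$

**Complexity measures.** In each variable, the frequencies used on any one interval are distinct. Thus (9) gives a singular value expansion of $\rho$ in which each $\lambda_k$ occurs twice. Complete both orthonormal families using the remaining trigonometric functions on the intervals $I_s$. All these functions are bounded by $\sqrt2$ and extend to smooth compactly supported functions. So the representation is admissible, with $n'=K=b=1$ and $B\le2\sqrt2$.

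Neither $F$, nor $f$, nor the first $2r$ singular pairs depend on $L$, and hence neither does $c_2(2r)$. The first sum in $\rho$ vanishes on the diagonal. When $j=2$ the second sum does too, so $\delta_{2r}=0$.

In both cases $\rho(x_1,x_s)=0$ for $s\ne j$. It follows that

$$
H_1(x)=S(\rho(x_1,x_j)).
$$

**The diagonal family.** Here $\rho(x_1,x_1)=g(Lx_1)$, where

$$
g(w)=\Lambda\sin2\pi w,\qquad\Lambda=2\sum_{r<k\le M}\lambda_k=\sum_{k>2r}\sigma_k.
$$

We have $\int_0^1\min\{1,|g|\}\ge\frac2\pi\min\{1,\Lambda\}$. Applying Lemma B.1 and integrating over the other tokens gives (4) with constant $s_\tau/(2\pi)$.

**The off-diagonal family.** For fixed $x_1$ we have $\rho(x_1,x_2)=g(Lx_2)$, where

$$
g=2\operatorname{Im}Z,\qquad Z(w)=\sum_{r<k\le M}\lambda_ke^{2\pi i(3^kw-kx_1)}.
$$

All frequencies are odd, so $g(w+\frac12)=-g(w)$. Orthogonality gives

$$
V:=\int_0^1g^2=2\sum_{r<k\le M}\lambda_k^2=\sum_{k>2r}\sigma_k^2.
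$$

A sum of two powers of $3$ determines the two exponents up to order. Expanding $|Z|^4$ therefore gives $\int_0^1|Z|^4\le2(V/2)^2$, and so $\int_0^1g^4\le8V^2$.

Let $\Omega=\{w\in[0,1]:g(w)^2\ge V/2\}$. By Cauchy–Schwarz,

$$
V/2\le\int_\Omega g^2\le\sqrt8\,V\,|\Omega|^{1/2}.
$$

Thus $|\Omega|\ge1/32$, and $\int_0^1\min\{1,|g|\}\ge\frac1{64}\min\{1,\sqrt V\}$ for every $x_1$. Applying Lemma B.1 and integrating over the other tokens gives (5). The constant $c_\tau=s_\tau/256$ serves for both families. ∎

### B.3 Failure of the published inequality: Corollary 5.2

Use $H^{{\rm off},L}$ with $\lambda_k=(2k)^{-\alpha}$ and $M=2r$. Take $m_h=2r$, any $m_v\ge1$, and $n=2m_h+m_v$. The representation is admissible, with $c_0\le2\sqrt2$ and $c_1^{(\alpha)}=1$, so the target lies in $\mathcal C^{(\alpha,\beta)}$.

Whether we use the separate infima or this one representation, the right side of (3) is at most

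$$
2\sqrt2\,\tau^2\Big(m_h^{1-2\alpha}+c_2(m_h)\,m_h^{\beta+1}m_{\rm FF}^{-\beta}\Big).
$$

This expression does not depend on $L$. Given $r$, choose $m_{\rm FF}$ so large that it is at most $3\tau^2m_h^{1-2\alpha}$. The budget is now fixed, so for large $L$, (5) and (6) give

$$
E_1(H^{{\rm off},L},m)\ge c_\tau2^{-\alpha}m_h^{1/2-\alpha}.
$$

The ratio of this lower bound to $3\tau^2m_h^{1-2\alpha}$ is $c_\tau2^{-\alpha}m_h^{\alpha-1/2}/(3\tau^2)$. Since $\alpha>1/2$, it tends to infinity with $r$. ∎
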